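# Oddness of Proper Equilibria in Generic Two-Player Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash equilibrium can leave a continuum of responses to an opponent's mistake, and so can trembling-hand perfect, quasi-perfect, and agent-form proper equilibrium, even for generic payoffs. Ganzfried's observable perfect equilibrium removes such a continuum in a small poker game by attributing an observed mistake to the least costly error that explains it. We formulate this principle for every finite two-player game tree with perfect recall, as a condition that involves no limits. For all general-sum payoffs outside a closed set of measure zero, we prove that the behavioral profiles satisfying it are exactly the behavioral limits of Myerson's normal-form $\epsilon$-proper equilibria, and that their number is finite and odd. Each carries a sign, and the signs in a component of Nash equilibria add up to its index. In generic one-step (signaling) games these profiles are exactly those that are observable perfect for all observed actions at once, and each survives all small observable trembles. With three players, finiteness fails on an open set of payoffs.

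## 1 Introduction

An agent for a sequential game needs an answer to every move of its opponent, including moves that are never made in equilibrium. Nash equilibrium asks only that the answer deter the move, which typically leaves a continuum of choices. Almost every normal-form game has a finite and odd number of equilibria [7, 12, 20]. For a fixed game tree with generic payoffs at its leaves, finiteness holds only for equilibrium *outcomes* [11]. Requiring perfection does not restore it, since perfect and sequential equilibria generically coincide [2, 11].

Ganzfried [4] exhibited the problem in a no-limit poker game, where four standard refinements allow every calling probability in $[\frac12,\frac23]$ against a suboptimal bet. His *observable perfect equilibrium* (OPE) forces the opponent to make the observed bet with small probability, but lets him choose the hands with which he does so. It selects the single probability $\frac59$. Ganzfried expected the analysis to extend to more complex games, and proposed applying the concept to non-zero-sum games. We show that the principle behind it reduces play at all information sets to finitely many possibilities in almost every two-player game. We also show that it is generically equivalent to properness in the normal form. (The properness considered in [4] is that of the agent form.)

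We fix a finite two-player game tree with perfect recall, positive chance probabilities, and leaf set $Z$. The payoffs are $u_1,u_2\in\mathbb R^Z$, and $j$ denotes the opponent of player $i$. We use the sequence form [19]. A *sequence* of player $i$ is either $\emptyset$ or a pair $(I,a)$ of one of his information sets and an action there, standing for his actions up to and including $a$. We write $\sigma(I)$ for his sequence leading to $I$, and $\sigma'\sqsubseteq\sigma$ if $\sigma'$ is a prefix of $\sigma$. A *plan* is a vector $x_i\ge0$ with $x_i(\emptyset)=1$ and $x_i(\sigma(I))=\sum_a x_i(I,a)$. A function of player $i$'s sequences is evaluated at a node by using his sequence leading to that node. If $p(h)$ is the product of the chance probabilities leading to $h$, expected payoffs are
$$U_i(x_1,x_2)=\sum_{z\in Z}p(z)u_i(z)x_1(z)x_2(z).$$

Let $S_i$ be the set of *pure* (0–1) plans, which are the strategies of the reduced normal form. A pair of completely mixed strategies $\mu_i\in\Delta(S_i)$ is *$\epsilon$-proper* [15] if $\mu_i(s)\le\epsilon\mu_i(s')$ whenever $s$ earns less than $s'$ against $\mu_j$. It induces plans $x_i$ and behavioral strategies $x_i(I,a)/x_i(\sigma(I))$. A *proper behavioral equilibrium* is a limit of such behavioral profiles as $\epsilon\to0$. These limits are sequential equilibria [9, 18], and every proper equilibrium of the normal form is realization equivalent to one of them.

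**Theorem 1.** *For all payoffs $(u_1,u_2)$ outside a closed set of Lebesgue measure zero:*

1. *The proper behavioral equilibria are exactly the least-cost equilibria of Definition 2.*
2. *Their number is finite and odd.*
3. *Each has a sign $\pm1$, and the index of a connected component of Nash equilibria is the sum of the signs of those whose plans lie in it.*

Profiles are counted with their behavior at every information set, including those that a player's own moves avoid. Components of nonzero index are hyperstable [5], so a component containing an odd number of proper behavioral equilibria is hyperstable.

Several earlier results are close to ours. Blume, Brandenburger, and Dekel [1] characterize properness by lexicographic beliefs over normal-form strategies, and Jansen [8] shows that the proper equilibria of a bimatrix game form a finite union of polytopes. Miltersen and Sørensen [14] compute proper strategies in zero-sum game trees by treating mistakes in order of cost, and Zhang et al. [21] study the complexity of the general-sum problem. Pahl and Pimienta [17] analyze the index in generic two-player trees through auxiliary games that follow a deviation. To our knowledge, generic finiteness and oddness of proper equilibria in general-sum game trees have not been established before.

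## 2 Least-Cost Equilibrium

We first record which mistakes are infinitely more likely than others. The following is a version of relative probabilities [10] for sequences.

**Definition 1.** A *hierarchy* for player $i$ gives each of his sequences a *level* $\ell_i(\sigma)\in\{0,\dots,K_i\}$, with every level used, and a *weight* $\xi_i(\sigma)>0$. We require $\ell_i(\emptyset)=0$ and $\ell_i(I,a)\ge\ell_i(\sigma(I))$. The action $(I,a)$ is *intended* if equality holds, and is a *mistake* otherwise. The *roots* are $\emptyset$ and the mistakes. The weights of the roots on each level must sum to 1, and at every $I$,
$$\xi_i(\sigma(I))=\sum_{a\text{ intended}}\xi_i(I,a).\tag{1}$$

A hierarchy defines a behavioral strategy $b_i$, with $b_i(a\mid I)=\xi_i(I,a)/\xi_i(\sigma(I))$ for intended actions and 0 for mistakes. Strictly positive plans $x_i^n$ *converge to the hierarchy* if there are scales $t^n_k>0$ with
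$$t^n_{k+1}/t^n_k\to0,\qquad x_i^n(\sigma)/t^n_{\ell_i(\sigma)}\to\xi_i(\sigma).$$
Their behavioral strategies then converge to $b_i$. Any sequence of strictly positive plans has a subsequence converging to a hierarchy: make all ratios $x_i^n(\sigma)/x_i^n(\sigma')$ converge in $[0,\infty]$.

Fix a hierarchy for each player. The *surprise* of an information set $I$ of player $i$ is $w(I)=\min_{h\in I}\ell_j(h)$. Put $w(I,a)=w(I)$ and $w(\emptyset)=0$. Levels never decrease along a path of play, which has two consequences. Surprise never decreases along a player's own sequences, and

$$\text{player $j$'s sequence at a node $h$ has surprise at most }\ell_i(h).\tag{2}$$

Let $u_i(b\mid ha)$ be the expected payoff when $a$ is played at $h$ and $b$ is followed afterwards. Define
$$v(I,a)=\sum_{h\in I:\ \ell_j(h)=w(I)}p(h)\,\xi_j(h)\,u_i(b\mid ha),\qquad c(I,a)=\max_{a'}v(I,a')-v(I,a).$$
The *cost* of a sequence $\sigma$ is the vector $C(\sigma)$ whose $l$-th coordinate is the sum of $c(\sigma')$ over the nonempty $\sigma'\sqsubseteq\sigma$ of surprise $l$. Costs are compared lexicographically, starting with coordinate 0.

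**Definition 2.** A pair of hierarchies is *least-cost* if, for any two sequences of the same player $i$,
$$\ell_i(\sigma)\le\ell_i(\sigma')\quad\Longrightarrow\quad C(\sigma)\le C(\sigma').$$
Its behavioral profile $b$ is then a *least-cost equilibrium*.

In a least-cost pair, intended actions have $c=0$, and each player's beliefs are concentrated on the opponent's cheapest sequences consistent with what he has observed. At an information set that his own strategy does not avoid, (2) shows that these costs have only coordinate 0. They are then ordinary losses of expected payoff, as in OPE. The other coordinates matter after both players have erred.

To analyze the definition we express costs linearly. Choose an intended *default* action $a_I$ at every information set, and let $E_i$ be the set of player $i$'s sequences $(I,a)$ with $a\ne a_I$. For $\sigma=(I,a)\in E_i$, let $e_\sigma$ be the vector that equals $1$ on $(I,a_I)$ and its extensions by default actions, $-1$ on $\sigma$ and its extensions by default actions, and 0 elsewhere. Put
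$$r_\sigma(y)=\sum_z p(z)u_i(z)e_\sigma(z)y(z),$$
where $y$ is a vector on player $j$'s sequences. Let $\bar r_\sigma(y)$ be the same sum restricted to leaves with $\ell_j(z)=w(\sigma)$. If $y^n$ converges to player $j$'s hierarchy, then
$$r_\sigma(y^n)=t^n_{w(\sigma)}\big(\bar r_\sigma(\xi_j)+o(1)\big).\tag{3}$$

For $f\in\mathbb R^{E_i}$ write $R_f=\sum_\sigma f(\sigma)r_\sigma$ and $\bar R_f=\sum_\sigma f(\sigma)\bar r_\sigma$, and let $f^l$ be the part of $f$ on sequences of surprise $l$. Two plans satisfy $x-x'=-\sum_{\sigma\in E_i}(x-x')(\sigma)e_\sigma$, because both sides obey the equations at the information sets and agree on $E_i\cup\{\emptyset\}$. Hence
$$\text{against $y$, plan $x'$ earns $R_{x-x'}(y)$ more than plan $x$.}\tag{4}$$

Define $v^\circ$ like $v$, except that player $i$ uses default actions after $a$. Then $\bar r_{(I,a)}(\xi_j)=v^\circ(I,a_I)-v^\circ(I,a)$. The values $v(I,a)$ and $v^\circ(I,a)$ obey the same backward recursion, with one difference: a next information set $J$ with $w(J)=w(I)$ contributes the $b_i$-average of $v(J,\cdot)$ to the first, and $v^\circ(J,a_J)$ to the second. So $v=v^\circ$ if the intended actions at each information set are tied under $v$, and also if they are tied under $v^\circ$. In particular, $\bar r_\sigma(\xi_j)=c(\sigma)$ in a least-cost pair.

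Next we count unknowns. For $k\le\infty$, let $\Lambda_j(l,k)$ be the set of player $j$'s sequences of level $l$ and surprise at most $k$. A *flow* on this set is a real vector satisfying (1) at each information set whose intended actions lie in the set. A *level-$l$ flow* is a flow on $\Lambda_j(l,\infty)$. A flow is determined by its values on $E_j\cup\{\emptyset\}$, and these are arbitrary. The space of flows therefore has dimension
$$D_j(l,k)=|\Lambda_j(l,k)\cap(E_j\cup\{\emptyset\})|.$$

**Definition 3.** Payoffs are *generic* if the following holds for every choice of levels and defaults, each player $i$, and each $l$. Let $f_1,\dots,f_m\in\{-1,0,1\}^{E_i}$ be linearly independent and supported on surprise $l$. If $\bar R_{f_1},\dots,\bar R_{f_m}$ vanish at a common strictly positive level-$l$ flow of player $j$, then they are linearly independent on the space of level-$l$ flows.

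**Lemma 1.** *The payoffs that are not generic lie in a closed set of measure zero.*

*Proof.* There are finitely many conditions, so fix one. Let $\eta$ be a strictly positive level-$l$ flow, and let $\sigma=(I,a)\in E_i$ have surprise $l$. Add $\theta$ to $u_i$ at every leaf following $\sigma$. This changes $\bar r_\sigma(\eta)$ by
$$-\theta\sum_{h\in I:\ \ell_j(h)=l}p(h)\eta(h),$$
and the sum is positive. Every other $\bar r_{\sigma'}(\eta)$ of surprise $l$ is unchanged, since the two continuations that it compares either both receive the bonus or both miss it.

Thus $(u_i,\eta)\mapsto(\bar R_{f_1}(\eta),\dots,\bar R_{f_m}(\eta))$ is a submersion. By the parametric form of Sard's theorem, for almost every $u_i$ zero is a regular value of this map as a function of $\eta$. The map is linear in $\eta$, so it is onto if it has a strictly positive zero. The exceptional set is semialgebraic and has measure zero, so its closure has measure zero. ∎

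We assume from now on that payoffs are generic.

Let $H_i$ be the directed multigraph whose vertices are player $i$'s levels, with one edge from $\ell_i(\sigma(I))$ to $\ell_i(I,a)$ for each $(I,a)\in E_i$. Intended actions give loops. A *circulation* is a real function on the edges with equal inflow and outflow at each vertex. We write $\beta(H)$ for the dimension of the space of circulations of $H$. Circulations represent the ties in cost that a hierarchy requires.

Let $H_i(k,l)$ be the subgraph formed by the edges $\sigma$ with $\ell_i(\sigma)\le k$ and $w(\sigma)\le l$, together with vertex 0. It is connected, because both conditions pass to prefixes. Counting edges and vertices gives
$$\beta(H_j(l,k))=\sum_{m\le l:\ \Lambda_j(m,k)\ne\emptyset}\big(D_j(m,k)-1\big).\tag{5}$$

Call a pair of hierarchies *balanced* if $\bar R_{f^l}(\xi_j)=0$ whenever $f$ is a circulation of $H_i$ that vanishes on edges of surprise below $l$, for both players $i$. The next lemma is the main step. Each player's ties must be sustained by the other's free weights, and by (5) each player has as many free weights as ties, so none can be left over.

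**Lemma 2.** *In a balanced pair the following hold for each player $i$.*

(a) *If $f$ is a circulation, so is each $f^l$.*

(b) *If $\Lambda_j(l,k)\neq\emptyset$, the circulations of $H_i(k,l)$ supported on surprise $l$ form a space of dimension $D_j(l,k)-1$. The flows on $\Lambda_j(l,k)$ that satisfy $\bar R_f=0$ for all these circulations are the multiples of $\xi_j$.*

(c) *If $g\in\{-1,0,1\}^{E_i}$ is supported on one surprise and is not a circulation, then $\bar R_g(\xi_j)\ne0$.*

*Proof.* Let $H$ be a subgraph of $H_i(k,\infty)$, and let $H^{>l}$ consist of its edges of surprise above $l$. Put
$$F_m=\{f^m: f\text{ is a circulation of $H$ vanishing on surprises below }m\}.$$
Then $\sum_{m\le l}\dim F_m=\beta(H)-\beta(H^{>l})$. Each $F_m$ has a basis with entries in $\{-1,0,1\}$, since signed cycles span the circulations of a graph.

Suppose $F_m\neq0$. By balance, the forms $\bar R_f$ belonging to such a basis vanish at $\xi_j$, so by genericity they are independent. They involve only leaves with $\ell_i(z)\le k$, since default actions do not raise the level. By (2), they depend only on the restriction of a flow to $\Lambda_j(m,k)$. This set is therefore nonempty, and the restriction of $\xi_j$ is a nonzero common zero. Hence $\dim F_m\le D_j(m,k)-1$. Summing and using (5),
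$$\beta(H)-\beta(H^{>l})\le\beta(H_j(l,k)).\tag{6}$$

Taking $H=H_i(k,l)$ gives $\beta(H_i(k,l))\le\beta(H_j(l,k))$. Exchanging the players gives the reverse inequality. So these numbers are equal, and for this $H$ we have $\dim F_m=D_j(m,k)-1$ for every $m$ occurring in (5).

Now take $H=H_i$ and $k=\infty$ in (6):
$$\beta(H_i)-\beta(H_i^{>l})\le\beta(H_j(l,\infty))=\beta(H_i(\infty,l)).$$
The graphs $H_i(\infty,l)$ and $H_i^{>l}$ have disjoint edge sets, so their circulations together span those of $H_i$. This holds for every $l$, which proves (a).

By (a), the space in (b) is $F_l$ for $H=H_i(k,l)$. It supplies $D_j(l,k)-1$ independent equations, which proves (b). If (c) failed for a vector $g$ of surprise $l$, adding $g$ to a basis of this space for $k=\infty$ would give $D_j(l,\infty)$ independent forms with a nonzero common zero. That is impossible. ∎

**Lemma 3.** *Take a balanced pair, and let $y^n$ converge to player $j$'s hierarchy, with $R_f(y^n)=0$ for every circulation $f$ of $H_i$. For $g\in\{-1,0,1\}^{E_i}$ and large $n$, the sign of $R_g(y^n)$ is the lexicographic sign of the vector $(\bar R_{g^l}(\xi_j))_l$.*

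*Proof.* A part $g^l$ that is a circulation contributes zero to both expressions. By (3) and Lemma 2(c), any other part contributes $t_l^n(\bar R_{g^l}(\xi_j)+o(1))$ to $R_g(y^n)$, with a nonzero leading coefficient. The first such part determines both signs. ∎

**Proposition 1.** *Suppose the plans of $\epsilon_n$-proper profiles, with $\epsilon_n\to0$, converge to a pair of hierarchies. Then the pair is least-cost, and the plans satisfy the hypotheses of Lemma 3 for large $n$.*

*Proof.* Let $x^n,y^n$ be the plans of $i$ and $j$. Let $d^n(\sigma)$ be the smallest loss against $y^n$, relative to a best response, of a pure plan containing $\sigma$. If $d^n(\sigma)>d^n(\sigma')$, then every pure plan containing $\sigma$ is worse than some pure plan containing $\sigma'$, and so $x^n(\sigma)\le|S_i|\epsilon_nx^n(\sigma')$. For large $n$ we therefore have
$$\ell_i(\sigma)\le\ell_i(\sigma')\ \Longrightarrow\ d^n(\sigma)\le d^n(\sigma').\tag{7}$$

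By perfect recall, $d^n(I,a)-d^n(\sigma(I))$ is the loss from choosing $a$ at $I$ and continuing optimally. By (7) it vanishes for intended actions. Backward induction shows that playing defaults is an optimal continuation everywhere, so
$$r_{(I,a)}(y^n)=d^n(I,a)-d^n(\sigma(I))\ge0.$$
Since $d^n$ depends only on the level, $R_f(y^n)=0$ for every circulation $f$. By (3), the pair is balanced.

Also by (3), $\bar r_\sigma(\xi_j)$ is nonnegative, and is zero for intended actions. Hence $v=v^\circ$ and $\bar r_\sigma(\xi_j)=c(\sigma)$. Apply Lemma 3 to the indicator of the prefixes of $\sigma$ minus that of the prefixes of $\sigma'$. It shows that $d^n(\sigma)-d^n(\sigma')$ has the sign of $C(\sigma)-C(\sigma')$. Now (7) is the least-cost condition. ∎

Every least-cost pair is balanced, because $C$ depends only on the level and its increments cancel along circulations. Moreover, *cost increases strictly with the level*. Indeed, if $\sigma$ and $\sigma'$ have different levels, the difference of their prefix indicators is not a circulation, so $C(\sigma)\ne C(\sigma')$ by Lemma 2(c). In particular, every mistake has $c>0$, and its surprise is the position of the last nonzero coordinate of its cost. So all roots on one level have the same surprise.

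**Proposition 2.** *There are finitely many least-cost pairs, and distinct pairs have distinct behavioral profiles.*

*Proof.* There are finitely many choices of levels, and they determine the weights by Lemma 2(b) with $k=\infty$.

Now take two least-cost pairs with the same profile $b$. They have the same intended actions, and we give them the same defaults. We show by induction on $l$ that player 2's levels $0,\dots,l$ contain the same sequences, with the same weights, in both pairs. Level 0 is determined by $b$. Suppose the claim holds for $l$.

*Player 1's sequences of surprise at most $l$.* These sequences and their costs are the same in both pairs. Since cost increases strictly with the level, both pairs divide them into the same groups of equal level, in the same order. By (2), they include player 1's sequence at every node with $\ell_2\le l$. The equations given by the circulations of $H_2(l,\infty)$ are thus the same in both pairs. By Lemma 2(b), the two pairs have proportional weights on each group.

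*The sequences on player 2's next level.* Consider player 2's sequences $(J,a)$ with $\ell_2(\sigma(J))\le l$. By the previous step, their costs in the two pairs differ only by an order-preserving renumbering of the coordinates and a positive factor in each coordinate. So they are ordered in the same way. The roots of level $l+1$ are the cheapest of them that are not on levels $0,\dots,l$. The rest of the level consists of the extensions of these roots by intended actions.

*The weights on that level.* Let $k$ be the surprise of these roots in the first pair. Every node with $\ell_2=l+1$ follows one of them, and so has $\ell_1\ge k$. Hence all edges of surprise $l+1$ in $H_1(k,l+1)$ are loops, that is, intended actions. Their equations $\bar r_\sigma=0$ hold in both pairs. By Lemma 2(b) the root weights are proportional, and hence equal by normalization. The other weights on the level are determined by $b$.

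This completes the induction. For $l=K_2$, the first step and the normalization show that player 1's hierarchies also agree. ∎

## 3 Counting Equilibria

We use a perturbation due to Kohlberg and Mertens [9]. In the game $G^\epsilon$, player $i$ is restricted to the convex hull of the permutations of the probability vector on $S_i$ proportional to $(1,\epsilon,\dots,\epsilon^{|S_i|-1})$. Let $X_i^\epsilon$ be the corresponding polytope of plans.

Best responses have a simple form. Divide $S_i$ into classes $Q$ of equal payoff, and allot the entries of the vector to the classes from best to worst. If $m_Q$ is the total allotted to $Q$, the best responses are the mixtures $\sum_Q m_Q\nu_Q$, where $\nu_Q$ ranges over a polytope $P_Q^\epsilon\subseteq\Delta(Q)$. As $\epsilon\to0$, the polytope $P_Q^\epsilon$ tends to $\Delta(Q)$, and the ratio of each $m_Q$ to the preceding one tends to zero. Every equilibrium of $G^\epsilon$ is $\epsilon$-proper.

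**Proposition 3.** *For all sufficiently small $\epsilon$, the equilibria of $G^\epsilon$, viewed as pairs of plans, correspond bijectively to the least-cost pairs. Each converges to its pair as $\epsilon\to0$, and each of its plans lies in the relative interior of the face of best responses in $X_i^\epsilon$.*

*Proof.* Fix a least-cost pair. Define the cost $C(s)$ of a pure plan by adding $c(\sigma)$, in coordinate $w(\sigma)$, over all $\sigma\in E_i$ that it contains. Divide $S_i$ into classes of equal cost, cheapest first. Let $B_i$ be the face of $X_i^\epsilon$ that consists of the best responses when payoffs follow this ranking. By Lemma 2(c), two plans of equal cost differ on $E_i$ by a circulation. Thus $\dim B_i\le\beta(H_i)$.

Let $s_\sigma$ be the pure plan that plays the actions of $\sigma$ and uses defaults elsewhere. Let $Q_k$ be the class whose cost is that of level $k$, so that $s_\sigma\in Q_k$ whenever $\ell_i(\sigma)=k$. No plan in a cheaper class contains a sequence of level $k$. For $k\geq1$, a plan in $Q_k$ differs from such an $s_\sigma$ by a circulation, so it contains an edge entering $k$ from a lower level. Thus every plan in $Q_k$ contains a root of level $k$, and this is trivially true for $k=0$. Since mistakes have $c>0$, the plan's only mistakes are prefixes of that root.

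Define $\nu_k\in\Delta(Q_k)$ by drawing a root $\rho$ of level $k$ with probability $\xi_i(\rho)$, playing its actions, and drawing all other actions independently from $b_i$. This distribution has full support on $Q_k$, and its plan equals $\xi_i$ on level $k$.

Now add a number $\alpha_\sigma$ to $\nu_k(s_\sigma)$ for each $\sigma\in E_i\cup\{\emptyset\}$ of level $k$, where the $\alpha_\sigma$ sum to zero on each level. Use the uniform distribution on all other classes, and let $x_i^\epsilon(\alpha)$ be the resulting vector on sequences. These $s_\sigma$ are linearly independent, as their coordinates on $E_i\cup\{\emptyset\}$ form a unitriangular matrix. By (5), $\alpha$ has $\beta(H_i)$ free parameters. So $x_i^\epsilon(\alpha)$ parametrizes the affine hull of $B_i$.

Put $t_k=m_{Q_k}$. On level $k$, the affine function $x_i^\epsilon(\alpha)/t_k$ converges coefficientwise to
$$\xi_i+\sum_{\ell_i(\sigma)=k}\alpha_\sigma s_\sigma.$$
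Restricted to level $k$, the sum ranges bijectively over the flows whose root values add to zero.

For each $k$, impose the equations
$$R_f(x_i^\epsilon(\alpha))/t_k=0,\tag{8}$$
where $f$ runs through a basis of the circulations of $H_j$ supported on surprise $k$. By Lemma 2(b), this is a square linear system whose limit as $\epsilon\to0$ has the unique solution $\alpha=0$. For small $\epsilon$ it therefore has a unique solution $\alpha^\epsilon$, and $\alpha^\epsilon\to0$.

The plan $x_i^\epsilon(\alpha^\epsilon)$ lies in the relative interior of $B_i$, because the distribution on each class tends to an interior point of its simplex. It converges to player $i$'s hierarchy. By Lemma 2(a), it satisfies $R_f=0$ for every circulation of $H_j$. Lemma 3 and (4) now show that, against this plan, player $j$ ranks his pure plans by their costs. His face of best responses is therefore $B_j$. Carrying out the construction for both players gives an equilibrium with the stated properties.

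Distinct pairs give distinct equilibria for small $\epsilon$, since their limits differ. Suppose there were other equilibria along a sequence $\epsilon_n\to0$. Pass to a subsequence converging to a pair of hierarchies. By Proposition 1, this pair is least-cost and the plans satisfy (8) for large $n$. By Lemma 3 and (4), they lie in $B_1$ and $B_2$. They are thus the plans just constructed, a contradiction. ∎

*Proof of Theorem 1.* Propositions 1 and 3 give part 1. By Proposition 2, proper behavioral equilibria correspond bijectively to least-cost pairs, and are finite in number.

Following Gül, Pearce, and Stacchetti [6], let $\Pi_i^\epsilon$ be Euclidean projection onto $X_i^\epsilon$, and put
$$g_\epsilon(x_1,x_2)=\big(\Pi_1^\epsilon(x_1+\nabla_{x_1}U_1),\ \Pi_2^\epsilon(x_2+\nabla_{x_2}U_2)\big).$$
The fixed points of $g_\epsilon$ are the equilibria of $G^\epsilon$. At each of them, $x_i$ lies in the relative interior of $B_i$, and $\nabla_{x_i}U_i$ lies in the relative interior of the normal cone of $B_i$. Near $x_i+\nabla_{x_i}U_i$, the map $\Pi_i^\epsilon$ is therefore the projection onto the affine hull of $B_i$.

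So $g_\epsilon$ is affine near each fixed point. Each fixed point is isolated, so its index is $\operatorname{sign}\det(\mathrm{Id}-Dg_\epsilon)=\pm1$. The indices sum to 1, since $g_\epsilon$ maps into a compact convex set. The number of fixed points is therefore odd, which proves part 2.

Let $g_0$ be the same map for the unrestricted polytopes of plans. The index of a Nash component is its fixed-point index under $g_0$. This agrees with the index computed in the normal form [16]. There are finitely many components, and we give them disjoint bounded isolating neighborhoods. Since $g_\epsilon\to g_0$ uniformly on bounded sets, the two maps have the same index on each neighborhood for small $\epsilon$. Fix such an $\epsilon$, small enough that every equilibrium of $G^\epsilon$ lies in the neighborhood containing its limit. Giving each proper behavioral equilibrium the index of the corresponding fixed point proves part 3. ∎

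## 4 One-Step Games and No-Limit Poker

In a *one-step game* [4], player 1 learns a type $\tau$, drawn with probability $p(\tau)>0$, and chooses an action $a$. Player 2 sees $a$ but not $\tau$, and responds. A profile is an OPE *relative to $a$* if it is a limit of Nash equilibria of the games in which player 1 must satisfy $\sum_\tau x_1(\tau,a)\ge\epsilon$, along some sequence of positive $\epsilon\to0$. This definition treats each observation separately, and does not say whether one profile can serve for all of them.

**Theorem 2.** *In a one-step game with generic payoffs, the following are equivalent for a behavioral profile $b$.*

1. *$b$ is a proper behavioral equilibrium.*
2. *$b$ is an OPE relative to every action of player 1.*
3. *For every sequence of nonnegative vectors $(\epsilon^n_a)_a\to0$, the games with the constraints $\sum_\tau x_1(\tau,a)\ge\epsilon^n_a$ for all $a$ have, for large $n$, Nash equilibria converging to $b$.*

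*In particular, the number of such profiles is finite and odd.*

*Proof.* All of player 1's sequences have surprise 0, and $c(\tau,a)$ is $p(\tau)$ times the loss of type $\tau$ from playing $a$ against $b_2$. Call an action *unused* if no type plays it under $b_1$. Clearly 3 implies 2.

Assume 2. Then $b$ is a Nash equilibrium [4, Proposition 1]. Fix an unused action $a$, and consider an approximating equilibrium in which no type plays $a$ with probability 1. Only types with the smallest prior-weighted loss from $a$ can play it. Otherwise player 1 could move a little probability from $a$ to a best action for a costlier type, and move the same amount to $a$ for a cheaper type. This would preserve the constraint and raise his payoff. Passing to a subsequence, the posteriors after $a$ converge to a belief $\pi_a$. It is supported on minimizers of $c(\cdot,a)$, and $b_2(\cdot\mid a)$ is a best response to it.

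We build a least-cost pair whose level 0 is given by $b$. For each unused $a$, put the sequences $(\tau,a)$ with $\pi_a(\tau)>0$ on a level of their own, with weights proportional to $\pi_a(\tau)/p(\tau)$. Give each remaining mistake of player 1 its own level. Order these levels by cost, breaking ties in favor of levels of the first kind. Player 2's belief after an unused $a$ is then $\pi_a$, so all his intended actions have cost zero. Give his mistakes separate levels in order of cost. The pair is least-cost, and 1 follows from Theorem 1.

Assume 1, and take the least-cost pair of $b$. For each unused $a$, divide probability $\epsilon_a^n$ among the sequences $(\tau,a)$ of lowest level, in proportion to their weights. These sequences minimize $c(\cdot,a)$. Put the remaining probability of each type on its intended actions, subject to $\bar R_f=0$ for player 2's circulations of surprise 0. By Lemma 2(b), this is a nonsingular linear system with a small perturbation of its right-hand side. Its solution is positive for large $n$, and the resulting strategy tends to $b_1$.

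Against $b_2$, this strategy loses $\sum_{a\text{ unused}}\epsilon_a^n\min_\tau c(\tau,a)$, which is the least that the constraints allow. After an unused action that now occurs, player 2 has exactly the belief given by the hierarchy. After a used action, his intended responses remain tied, and his mistakes remain strictly worse for large $n$. So $b_2$ is a best response, which proves 3. ∎

Two familiar games illustrate Definition 2. In the no-limit clairvoyance game of [4], player 1 holds a winning or a losing hand with equal probability, and in equilibrium he either checks or bets 2. If a bet of 1 is called with probability $q\in[\frac12,\frac23]$, then that bet has cost $\frac12(\frac23-q)$ with the winning hand and $\frac12(2q-1)$ with the losing hand. Player 2 is willing to mix only if both mistakes are on one level. Their costs must then be equal, which gives $q=\frac59$. The graph $H_1$ has two independent circulations: a loop for bluffing versus checking, and the cycle formed by these two mistakes. They determine player 2's two calling probabilities, as in Lemma 2.

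In the beer–quiche game [3], player 1 is strong with probability 0.9. He gets 1 for his preferred breakfast and 2 for avoiding a duel. Suppose both types have quiche, and beer leads to a duel with probability $q\ge\frac12$. Beer then costs $0.9(2q-1)$ for the strong type and $0.1(2q+1)$ for the weak type. This component contains two least-cost equilibria, $q=1$ and $q=\frac58$. The component in which both types have beer contains one, because quiche is always cheaper for the weak type. The component with an odd count is the one selected by the intuitive criterion.

Theorem 1 does not extend to arbitrary games with more players.

**Proposition 4.** *There is a three-player game tree with an open set of payoffs for which there is a continuum of proper behavioral equilibria.*

*Proof.* Player 1 chooses In or Out. After Out, player 2 chooses In or Out. If either has entered, player 3 must guess which. Players 1 and 2 get 1 if both stay out, player 3 gets 1 for a correct guess, and all other payoffs are 0. For any nearby payoffs, let players 1 and 2 enter with very small probabilities, in the ratio that makes player 3 indifferent. Out is strictly best for both. Every completely mixed guess therefore completes an $\epsilon$-proper profile. ∎

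The example uses the fact that properness does not compare the mistakes of different players [13]. If the two entrants are instead two types of one player, chosen by chance, the same argument gives a two-player game with a continuum of trembling-hand perfect, quasi-perfect, and agent-form proper equilibria, on an open set of payoffs.

## 5 Conclusion

We showed that, in generic two-player games with perfect recall, explaining observed play by the opponent's least costly mistakes is equivalent to normal-form properness. It leaves a finite and odd number of complete behavioral profiles, whose signs determine the index of every equilibrium component. In generic one-step games these are the profiles that are observable perfect for all observations at once, and they are robust to all relative sizes of the observable trembles.

The results concern generic payoffs, and particular games with many equal payoffs, including poker models, may fall in the exceptional set. Beyond one-step games, we have not claimed that least-cost equilibrium coincides with computing a separate OPE for each observation. It also remains open whether oddness holds with more than two players when all actions are public, which would rule out the example of Proposition 4.
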